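# The Cost of Net-Win Vectors in Clustering and Inference From Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Xu, Srikant, Massoulié, Lelarge and Hajek learn the preferences of $r$ types of users over $m$ items by first reducing each user's pairwise comparisons to a *net-win* vector. We determine what this reduction costs. In their model, with $r\le m$ and about $\alpha\log r$ comparisons per user, $m\,r^{E_S(\alpha)+o(1)}$ comparisons per type are necessary and sufficient to learn the score vectors from net-win vectors. The exponent $E_S$ is given by the $L^q\to L^p$ operator norms of the Bradley–Terry kernel. For the raw comparisons, the same formula holds with entrywise norms, and the exponent is strictly smaller whenever $\alpha$ and $E_S(\alpha)$ are positive. The reduction therefore costs a power of $r$. We also find the sharp threshold for clustering users from net-win vectors. Finally, we give an example in which net-win vectors need $m\,r^{1-\delta}$ comparisons per type while the raw comparisons need at most $m\,r^{\delta}$, for any $\delta>0$.

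## 1 Introduction

A recommender system often sees only a handful of choices from each user, and different users want different things. A standard model for such data is a mixture of Bradley–Terry models. There are $m$ items and $r$ types of users, and for a user of type $k$,
$$\mathbb P[i\text{ beats }j]=\frac{e^{\theta_{k,i}}}{e^{\theta_{k,i}}+e^{\theta_{k,j}}}.$$
The tasks are to estimate the score vectors $\theta_k$ and to cluster the users by type.

Wu et al. [1] summarize each user by a net-win vector, which lists wins minus losses for every item. They cluster these vectors and then fit a score vector to each cluster. With $n$ users, their guarantee requires order $r\max\{m,n\}\log m\log^2n$ comparisons per type, which is more than $r^2$ per user. If only the score vectors are wanted, they note that $rm\,\mathrm{polylog}(m)$ comparisons per type suffice. The lower bounds they quote, $m$ per type and one per user, do not involve $r$.

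This leaves two questions. How far can any method based on net-win vectors reduce the dependence on $r$? And is anything lost by passing to these vectors? One might expect only a constant-factor loss, since net-win vectors preserve the distances between types up to a constant [1].

Our first result gives the exact exponent of $r$ in the sample complexity of learning from net-win vectors, when each user makes $O(\log r)$ comparisons. For a bounded number of comparisons per user, the answer is $rm$ per type, so the factor $r$ cannot be removed. At $\alpha\log r$ comparisons per user, the exponent falls from one to zero as $\alpha$ grows. Throughout this transition it is strictly larger than the exponent for the raw comparisons.

Our second result is the sharp threshold for clustering from net-win vectors. It shows that, over a whole interval of $\alpha$, the raw comparisons identify the type of almost every user, while net-win vectors identify almost none, however many users there are.

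Our third result is an example in which the loss is nearly the whole factor $r$. It is obtained by adding items that all users agree are good, and items that all users agree are bad.

The lower bounds hold without computational restrictions. The matching upper bounds use exhaustive search.

### 1.1 Related Work

Oh and Shah [2] learn mixtures with $r\ll m^{2/7}$ components in polynomial time from order $r^{3.5}m^3\log^4m$ samples. Low-rank methods [3] use order $r(m+n)$ comparisons in total, up to logarithms, and hence at least order $r$ per user. Spectral methods for mixtures of rankings are studied in [4], and identifiability in [5]. These works do not determine the dependence on $r$ when users make $O(\log r)$ comparisons.

For a single population, counting wins is optimal up to constants for finding the top items [6], although reducing to win counts can be wasteful when pairs are chosen adaptively [7]. We know of no earlier separation between net-win vectors and raw comparisons for mixtures.

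The closest work in approach is that of Romanov, Bendory and Ordentlich [8]. They view the $r$ random centers of a Gaussian mixture as a channel code. Above capacity, they prove that the sample complexity grows by a diverging factor, with a lower bound of order at most $\sqrt{\log r/\log\log r}$. We follow their plan of bounding the information in one sample and scanning a net of candidates. Our information bound is the soft-covering estimate of Hayashi [9], whose exponent for memoryless channels was shown to be exact in [10]. Our clustering converse uses Arimoto's argument [11].

A net-win vector is not the output of a memoryless channel. It is essentially a *broken sample*: it shows the winners and the losers, but not who beat whom. Its likelihood is therefore a permanent. Bai and Hsing [12] and Jiao, Wu and Xu [13] compute second moments of such permanents from singular values. We need all moments of order $p\in(1,2]$, and an estimator that attains the resulting bound. The extremal functions involved go back to Boyd [14].

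## 2 Problem Setup

We use the model of [1]. Fix $b>0$. The vectors $x_1,\dots,x_r$ are independent and uniform on $[0,1]^m$, and $\theta_k$ is $bx_k$ shifted to have sum zero. The $n=rK$ users are split uniformly at random into $r$ types of size $K$. Each user compares each pair of items independently with probability $1-\epsilon$, with independent Bradley–Terry outcomes. Thus a user makes $N=(1-\epsilon)\binom m2$ comparisons on average, and a type makes $KN$.

The parameters $b,r,K,N$ are known. Throughout,
$$r\to\infty,\qquad r\le m,\qquad N\ge1,\qquad N/\log r\to\alpha\in[0,\infty).$$

Let $R_u\in\{0,\pm1\}^{\binom m2}$ be the comparison vector of user $u$. Let $S_u\in\mathbb Z^m$ be the net-win vector, so that $S_{u,i}$ is the number of wins of item $i$ minus its number of losses. The letter $D\in\{R,S\}$ says which of the two is observed for all users. We use the following terms.

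- The scores are *recoverable from $D$* if some estimator has $\max_k\|\hat\theta_k-\theta_k\|_2/\|\theta_k\|_2\to0$ in probability, after relabeling the types.
- The scores are *hidden from $D$* if all unit vectors $v_1,\dots,v_r$ computed from $D$ satisfy $\frac1r\sum_k\mathbb E\max_l\langle v_l,\theta_k\rangle^2=o(m)$. In this case no estimate is even correlated with a typical $\theta_k$.
- The users are *clusterable from $D$* if some rule labels a fraction $1-o(1)$ of them correctly with high probability, after relabeling the types.
- The users are *unclusterable from $D$* if this fraction is $o(1)$ with high probability for every rule, even one that knows the scores.

### 2.1 Notation and Outline

Logarithms are natural, and integrals are over $[0,1]$ or $[0,1]^2$. For $p\in(1,2]$, put $q=p/(p-1)\ge2$. Define
$$\kappa(x,y)=\frac{2}{1+e^{-b(x-y)}},\qquad f=\kappa-1,\qquad w(x)=\int\kappa(x,y)\,dy.$$
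The function $f$ is antisymmetric. On $[0,1]^2$, $\kappa$ is the joint density of the winner and the loser of a random comparison, and it lies between a positive constant and $2$. Its marginals are $w(x)$ and $w(1-y)=2-w(y)$.

Section 3 gives the estimator and the results. Sections 4 and 5 state the lemmas behind the lower and upper bounds. Section 6 contains the proofs, Section 7 evaluates the bounds numerically, and Section 8 concludes.

## 3 Algorithm and Main Results

Define
$$\lambda_D(p)=\sup\Big\{\iint\kappa G:\ G\ge0,\ \iint G^q=1\Big\},\tag{1}$$
where $G$ is unrestricted if $D=R$, and must be a product $\phi(x)\psi(y)$ if $D=S$. Thus $\lambda_R(p)$ is the $L^p$ norm of the function $\kappa$, while $\lambda_S(p)$ is the norm of $\kappa$ as an operator from $L^q$ to $L^p$. For $p=2$ these are the Frobenius and spectral norms. Put
$$E_D(\alpha)=\sup_{1<p\le2}\Big\{p-1-\alpha\big(\lambda_D(p)^p-1\big)\Big\}.\tag{2}$$
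Since $1\le\lambda_S^p\le\lambda_R^p\le2^{p-1}$, we have $0\le E_R\le E_S\le1$.

**Theorem 1.** *Let $D\in\{R,S\}$ and $\delta>0$.*

*(a) If $K\le m\,r^{E_D(\alpha)-\delta}$, the scores are hidden from $D$.*

*(b) If $K\ge m\,r^{E_D(\alpha)+\delta}$, the scores are recoverable from $D$.*

*(c) If $N$ is bounded, the scores are hidden from $D$ when $K/(rm)\to0$, and recoverable from $D$ when $K/(rm)\to\infty$.*

Since $N=r^{o(1)}$, the number of comparisons per type has the same exponent as $K$.

The upper bounds are attained by Algorithm 1. Given $D$ and $p$, write $\lambda=\lambda_D(p)$, let $G$ be the maximizer in (1) provided by Lemma 4, and set
$$a=\iint G^q\log G^q,\qquad d=a/q-\log\lambda .$$

> **Algorithm 1: Candidate Scan**
>
> The parameters are $p\in(1,2]$, integers $t,L$, and tolerances $\eta,\zeta>0$. Let $\mathcal L$ be the set of midpoints of $L$ equal subintervals of $[0,1]$. Let $\Gamma\subset\mathcal L^m$ consist of the vectors that take each value $\lfloor m/L\rfloor$ or $\lceil m/L\rceil$ times. Put $\rho=e^{-N}N^t/t!$.
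>
> **Step 1: User selection.** If $D=S$, keep the users whose net-win vector has $t$ entries $+1$, $t$ entries $-1$, and no other nonzero entries. List the winners $i_1,\dots,i_t$ and the losers $j_1,\dots,j_t$, each in any order. If $D=R$, keep the users with exactly $t$ comparisons on $2t$ distinct items, and list their (winner, loser) pairs $(i_s,j_s)$ in any order.
>
> **Step 2: Test function.** Let $U$ be the uniform law on $(\mathcal L^2)^t$, and put
> $$\mathcal A=\Big\{z:\sum_{s=1}^t\log G(z_s)\ge t(a/q-\eta)\Big\},\qquad F=\mathbb I_{\mathcal A}-\Pi\,\mathbb I_{\mathcal A}.$$
> Here $\Pi$ is the orthogonal projection in $L^2(U)$ onto the span of the functions of at most two of the $2t$ coordinates.
>
> **Step 3: Scan.** For $\gamma\in\Gamma$, let $T_\gamma$ be the sum of $F\big((\gamma_{i_s},\gamma_{j_s})_{s\le t}\big)$ over the kept users. Accept $\gamma$ if $T_\gamma\ge\frac12K\rho\,e^{-(d+2\eta)t}$.
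>
> **Step 4: Pruning.** Choose a maximal set of accepted candidates with pairwise distances greater than $2\zeta\sqrt m$. For each chosen $\gamma$, output $b\gamma$ shifted to have sum zero.

To compare the two exponents, define
$$g_R=\kappa,\qquad g_S(x,y)=w(x)w(1-y),\qquad I_D=\iint\kappa\log g_D=\iint g_D\log g_D.$$

**Theorem 2.** *For every $b>0$:*

*(a) $E_D(\alpha)>0$ if and only if $\alpha I_D<1$;*

*(b) $I_R/(3\log2)\le I_S<I_R$;*

*(c) $E_S(\alpha)>E_R(\alpha)$ for all $0<\alpha<1/I_S$.*

So net-win vectors keep at least 48% of the information per comparison, yet in this range of $\alpha$ they need polynomially more users. The constants $I_D$ also govern clustering.

**Theorem 3.** *If $\alpha I_D<1$ and $K\to\infty$, the users are unclusterable from $D$. If $\alpha I_D>1$ and $K\ge m\,r^\delta$ for some fixed $\delta>0$, they are clusterable from $D$.*

Hence the requirement of more than $r^2$ comparisons per user in [1, Theorem 1] can be lowered to $(1+o(1))\log r/I_S$, and no further, by methods that cluster net-win vectors. The algorithm of [1] returns to the raw comparisons after clustering. It is Theorem 3 that limits such two-stage methods.

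For the last result, define the *augmented model*. Add $Jm$ items with $x$-value $1+B$ and $Jm$ items with $x$-value $-B$. These values are known and common to all types. Every pair of items is sampled with probability $1-\epsilon$. The symbols $m$, $N$ and $\theta_k$ still refer to the original items.

**Theorem 4.** *For every $\alpha>1/I_R$ and $\delta\in(0,1)$, there are constants $J,B$ such that the augmented model has the following properties.*

*(a) If $K\ge m\,r^\delta$, the scores are recoverable and the users are clusterable from $R$.*

*(b) If $K\le m\,r^{1-\delta}$, the scores are hidden from $S$. For every $K\to\infty$, the users are unclusterable from $S$.*

**Remark 1.** Wu et al. ask whether net-win vectors remain sufficient statistics when the clusters are unknown. If the sampled pairs are given, they do, because the likelihood of user $u$ under type $k$ is
$$e^{\langle\theta_k,S_u\rangle/2}\Big/\prod_{ij\text{ sampled}}2\cosh\tfrac12(\theta_{k,i}-\theta_{k,j}).$$
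The entire loss above thus comes from forgetting which pairs were sampled, even though these pairs are independent of the scores and the types.

## 4 Information in Net-Win Vectors

It is convenient to bound a Poisson version of the data. Suppose that the data of a user with parameter $x$ can be generated as a fixed function of a discrete pair $(Y,\Delta)$, where $Y$ has density $\ell_x$ with respect to a fixed law $Q$. Put $\bar\ell=\mathbb E_x\ell_x$. We call $Y$ a *surrogate* for $D$ if, for uniformly random $x$,
$$\mathrm H(\Delta)+\mathbb P[\Delta\ne0]+\mathbb E\log^+\bar\ell(Y)=O(N^3/m),\tag{3}$$
where $\mathrm H$ denotes entropy. One moment of $\ell_x$ then controls both tasks.

**Lemma 1.** *Let $Y$ be a surrogate for $D$, fix $p\in(1,2]$, and put $\beta=r^{1-p}\,\mathbb E_x\mathbb E_Q\ell_x^p$.*

*(a) If $K(\beta+N^3/m)=o(m)$, the scores are hidden from $D$.*

*(b) If $\beta\le r^{-c}$ for a fixed $c>0$ and $K\to\infty$, the users are unclusterable from $D$.*

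Let $\tau=-\log\epsilon$. For each ordered pair $(i,j)$, including $i=j$, generate an independent Poisson number of *records* "$i$ beats $j$", with mean $\tau\kappa(x_i,x_j)/2$. The total number $t$ of records is Poisson with mean $N'=\tau m^2/2=(1+o(1))N$.

Let $Y^R$ be the multiset of records $(i_s,j_s)$. Let $Y^S$ consist of the multiset of winners and the multiset of losers. Taking for $Q$ the law obtained when $\kappa$ is replaced by $1$, we have
$$\ell_x^R=\prod_{s=1}^t\kappa(x_{i_s},x_{j_s}),\qquad \ell_x^S=\frac1{t!}\sum_{\sigma}\prod_{s=1}^t\kappa(x_{i_s},x_{j_{\sigma(s)}}),$$
where $\sigma$ runs over the permutations of $\{1,\dots,t\}$. Averaging over $\sigma$ turns the entrywise norm into an operator norm.

**Lemma 2.** *Let $h$ be a nonnegative matrix that is constant on the blocks of a partition of its rows and of its columns into at most $L$ classes each. Let $\Lambda$ be its $L^q\to L^p$ norm for the uniform probability measures on rows and columns. For independent uniform positions $(i_s,j_s)$,*
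$$\mathbb E\Big(\frac1{t!}\sum_\sigma\prod_{s=1}^th(i_s,j_{\sigma(s)})\Big)^p\le(t+1)^{4L}\Lambda^{pt}.$$
*If $t$ is Poisson with mean $\nu$, the expectation is at most $C_{L,\eta}\exp\{\nu((1+\eta)\Lambda^p-1)\}$ for every $\eta>0$.*

**Lemma 3.** *$Y^D$ is a surrogate for $D$. For fixed $p\in(1,2]$,*
$$\mathbb E_x\mathbb E_Q(\ell_x^D)^p\le\min\big\{e^{3N'},\ r^{\alpha(\lambda_D(p)^p-1)+o(1)}\big\}.$$

## 5 Score Vector Estimation Without Clustering

When $E_D(\alpha)>0$, almost no user can be classified. Algorithm 1 instead looks for a small excess of users who agree unusually well with a candidate $\gamma$. The first lemma shows that agreement, as measured by $G$, is largest only for the correct candidate.

**Lemma 4.** *The supremum in (1) is attained by a positive Lipschitz function $G$ with the following properties.*

*(a) $\iint\kappa G\log G=\lambda a/q$, and $0\le d<a$.*

*(b) $\lambda$ and $a$ are continuous in $p\in(1,2]$. As $p\downarrow1$, $\lambda\to1$ and $a\to I_D$.*

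*(c) There is $c_1=c_1(b,p)>0$ such that, if $(X,X')$ has uniform marginals on $[0,1]$ and $(Y,Y')$ is an independent copy, then*
$$\mathbb E[\kappa(X,Y)G(X',Y')]\le\lambda\big(1-c_1\mathbb E(X-X')^2\big).$$

For $\gamma\in\Gamma$ and $z\in\mathcal L^2$, let $\xi_k(z)$ be the average of $f(x_{k,i},x_{k,j})$ over the pairs with $(\gamma_i,\gamma_j)=z$. Let $P_k$ have density $\prod_s(1+\xi_k(z_s))$ with respect to $U$. It is a probability measure because $\xi_k$ is antisymmetric. Both $\xi_k$ and $P_k$ depend on $\gamma$.

Call a function $\Phi$ on $(\mathcal L^2)^t$ *symmetric* if it is invariant under the reorderings allowed in Step 1. Put $\Phi_u=\Phi((\gamma_{i_s},\gamma_{j_s})_{s\le t})$ if user $u$ is kept, and $\Phi_u=0$ otherwise. The next lemma accounts for wins and losses that cancel in $S_u$. Its error is relative, which is essential because $\mathcal A$ is a rare event.

**Lemma 5.** *Let $N\le t=O(\log m)$. Conditionally on any scores, a user $u$ of type $k$ satisfies, for all $\gamma\in\Gamma$ and symmetric $\Phi$,*
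$$\big|\rho^{-1}\mathbb E\Phi_u-\mathbb E_{P_k}\Phi\big|\le C_{b,L}\,\frac{t^2}m\,\mathbb E_{P_k}|\Phi|.$$

The remaining difficulty is that the types unrelated to $\gamma$ could together imitate a true signal. Subtracting $\Pi\mathbb I_{\mathcal A}$ removes their first-order effect, and their second-order effects have a small sum.

**Lemma 6.** *Fix $D$, $p\in(1,2]$, $\zeta\in(0,1/12)$ and $\eta'>0$. There are $\eta,L,t_0$ such that the following holds. Suppose that $\max\{N,t_0\}\le t=O(\log m)$ and*
$$K\rho\ge m\,e^{\eta't}\max\big\{e^{dt},\ r\,e^{(2d-a)t}\big\}.\tag{4}$$
*Then, with high probability, Step 4 chooses exactly $r$ candidates, one within distance $\zeta\sqrt m$ of each $x_k$. The same holds simultaneously for the $n$ runs in which one user is omitted from the sums $T_\gamma$.*

## 6 Proofs

The theorems are deduced from the lemmas in Sections 6.1–6.4. The lemmas are proved afterwards, with Lemma 4 in the Appendix.

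### 6.1 Proof of Theorem 1

For (a), choose $p$ that attains (2) within $\delta/2$. Lemma 3 gives $\beta\le r^{-E_D(\alpha)+\delta/2+o(1)}$. Also $N^3/m\le r^{-1+o(1)}$ and $E_D\le1$, so Lemma 1(a) applies. If $N$ is bounded, then $p=2$ gives $\beta+N^3/m=O(1/r)$, which proves the first half of (c).

For (b), put $M=\lambda^p$ and $W=M(a-d)$, and take $t=\lceil MN+\sqrt{\log r}\,\rceil$. Then $t\to\infty$ and $t/\log r\to\alpha M$. By Stirling's formula,
$$\log(1/\rho)=t\log(t/N)-t+N+O(\log t)=\big(\alpha(M\log M-M+1)+o(1)\big)\log r.$$
The definition of $d$ gives $\log M+d=(p-1)(a-d)$. Hence (4) reads $K\ge m\,r^{\mathcal E(p)+\eta'\alpha M+o(1)}$, where
$$\mathcal E(p)=\alpha\big((p-1)W-M+1\big)+(1-\alpha W)_+.$$

If $\alpha W=1$ at some $p$, or if $\alpha W\le1$ at $p=2$, then at that point
$$\mathcal E(p)=p-1-\alpha(M-1)\le E_D(\alpha).$$
Otherwise, since $W$ is continuous and bounded by Lemma 4(b), we have $\alpha W>1$ on all of $(1,2]$. Then $\mathcal E(p)\le\alpha(p-1)W\to0$ as $p\downarrow1$. In either case, (4) holds for a suitable $p$ and a small $\eta'$.

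For the second half of (c), take $p=2$ and a constant $t\ge\max\{t_0,\sup N\}$. Then $\rho$ is bounded below, and (4) follows from $K/(rm)\to\infty$.

By Hoeffding's inequality, $\|\theta_k\|_2\ge b\sqrt m/4$ for all $k$ with high probability. Lemma 6 therefore gives relative error at most $4\zeta$. This holds for every fixed $\zeta$, so we may let $\zeta$ tend to zero slowly. ∎

### 6.2 Proof of Theorem 2

(a) The function $g_D^{1/q}$ is admissible in (1), so Jensen's inequality gives $\log\lambda\ge I_D/q$. Since $d\ge0$, also $\log\lambda\le a/q$. Thus
$$(p-1)I_D\le\log\lambda^p\le(p-1)a.$$
The left inequality gives $E_D(\alpha)=0$ when $\alpha I_D\ge1$. The right one, with $a\to I_D$ as $p\downarrow1$, gives $E_D(\alpha)>0$ when $\alpha I_D<1$.

(b) The kernel $\kappa$ is not a product, because $\partial_x\partial_y\log\kappa>0$. Hence $I_R-I_S=\mathrm{KL}(\kappa\|g_S)>0$.

For the other inequality, note that $f(x,y)=\tanh(b(x-y)/2)$ and that, for $s,s'\ge0$,
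$$0\le\tanh s+\tanh s'-\tanh(s+s')\le\min\{\tanh s,\tanh s'\}.$$
So the square of $f(x,y)+f(y,z)+f(z,x)$ is at most the average of the squares of its three terms. Integrating gives $3\iint f^2-6\int(w-1)^2\le\iint f^2$.

Let $\chi(s)=\frac12[(1+s)\log(1+s)+(1-s)\log(1-s)]$. Its power series gives $s^2/2\le\chi(s)\le s^2\log2$ on $[-1,1]$. Therefore
$$I_S=2\int\chi(w-1)\ge\int(w-1)^2\ge\frac13\iint f^2\ge\frac1{3\log2}\iint\chi(f)=\frac{I_R}{3\log2}.$$

(c) If $\lambda_S(p)=\lambda_R(p)$, equality in Hölder's inequality would make $\kappa$ a product. So $\lambda_S(p)<\lambda_R(p)$ for every $p$. If $E_R(\alpha)>0$, the supremum in (2) for $R$ is attained at some $p>1$, and that $p$ shows $E_S(\alpha)>E_R(\alpha)$. If $E_R(\alpha)=0$, apply (a). ∎

### 6.3 Proof of Theorem 3

If $\alpha I_D<1$, Theorem 2(a) and Lemma 3 give $\beta\le r^{-c}$ for some $p$ and $c>0$. Lemma 1(b) applies.

Suppose $\alpha I_D>1$. Then $E_D(\alpha)=0$, so Lemma 6 applies with any small fixed $\zeta$, as in Section 6.1. To classify $u$, run Algorithm 1 without $u$. Number the chosen candidates $\gamma_1,\dots,\gamma_r$ by proximity to those of the full run. With high probability this numbering is the same for all $u$, and we may assume $\|\gamma_l-x_l\|_2\le\zeta\sqrt m$. Assign $u$ to the $l$ that maximizes
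$$V_l=\sum_s\log g_D(\gamma_{l,i_s},\gamma_{l,j_s}),$$
where $i_s,j_s$ are the winners and losers shown by $D_u$. For $D=S$, this sum does not depend on their pairing.

Under the coupling in Section 6.7, with probability $1-o(1)$ the Poisson records of $u$ involve distinct items and coincide with its comparisons. We may therefore compute $V_l$ from the records. Given the scores and types, these are independent of the set of candidates found without $u$.

By McDiarmid's inequality, with high probability and uniformly in $k\ne l$,
$$\frac1{m^2}\sum_{i,j}\kappa(x_{k,i},x_{k,j})\log g_D(x_{k,i},x_{k,j})\to I_D,\qquad \frac1{m^2}\sum_{i,j}\kappa(x_{k,i},x_{k,j})\,g_D(x_{l,i},x_{l,j})\to1.$$
Replacing the arguments of $g_D$ by the candidates changes these averages by $O(\zeta)$.

Let $u$ have type $k$. Then $V_k$ has mean $N'(I_D+O(\zeta))$ and variance $O(N')$, while $\mathbb Ee^{V_l}=e^{O(\zeta)N'}$ for $l\ne k$. By Chebyshev's and Markov's inequalities, the error probability is at most $o(1)+r\,e^{-N'(I_D-O(\zeta))}$. This tends to zero for small $\zeta$. ∎

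### 6.4 Proof of Theorem 4

Part (a) follows from Theorems 1–3 after discarding all comparisons that involve an added item.

For (b), let $\mathcal C$, $\mathcal C_+$ and $\mathcal C_-$ be the original, good and bad items. On the rectangle $(\mathcal C\cup\mathcal C_+)\times(\mathcal C\cup\mathcal C_-)$, put $h(i,j)=\kappa(x_i,x_j)$ if $i,j\in\mathcal C$, and $h(i,j)=1$ otherwise. Put $h=0$ off the rectangle. Then $h(i,j)\le\kappa(x_i,x_j)$ everywhere.

Split the Poisson records into two independent families with means $\tau h/2$ and $\tau(\kappa-h)/2$. Let $Y$ consist of the winner and loser multisets of the first family, together with the whole second family. Let $Q$ be its law when each mean is replaced by its average over $x$.

The total mean of each family does not depend on $x$. So $\ell_x=\ell^{(1)}\ell^{(2)}$, where $\ell^{(1)}$ is the normalized permanent of $h$ as in Lemma 2, and $\ell^{(2)}$ is a product of ratios of means, one for each record. With $t$ records in all, $\ell_x\le C^t$, and $\bar\ell=1$ unless an item of $\mathcal C$ occurs twice. The argument in Section 6.7 therefore shows that $Y$ is a surrogate for $S$.

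*The first family.* Let $\mu=1/(J+1)\le1/2$, and identify $\mathcal C_+$ with $\mathcal C_-$. Then $h=1+f_0$, where $f_0$ is antisymmetric, bounded by $1$, and supported on $\mathcal C\times\mathcal C$. As an operator on $L^2$ of the uniform probability measure, it satisfies
$$\|f_0\|\le\mu,\qquad\|f_0\mathbf 1\|\le\mu^{3/2},\qquad\langle\mathbf 1,f_0\mathbf 1\rangle=0.$$
Splitting $L^2$ into the constants and their orthogonal complement gives
$$\|h\|\le\left\|\begin{pmatrix}1&\mu^{3/2}\\ \mu^{3/2}&\mu\end{pmatrix}\right\|\le1+2\mu^3.$$

Group the original items by which of $L$ equal intervals contains $x_i$. Rounding $h$ up to be constant on the resulting blocks adds $O(1/L)$ to its norm. The family has total mean $N'/\mu^2$. Applying Lemma 2, and then letting $L\to\infty$ and $\eta\to0$, gives uniformly in $x$
$$\mathbb E_Q(\ell^{(1)})^2\le r^{\alpha\mu^{-2}((1+2\mu^3)^2-1)+o(1)}\le r^{5\alpha\mu+o(1)}.$$

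*The second family.* Only the $2Jm^2$ unordered pairs with exactly one item in $\mathcal C$ have means that depend on $x$. For such a pair, the two means are $\tau v/2$ and $\tau(1-v)/2$. Here $v\le2e^{-bB}$, and $v$ varies with $x$ by a factor of at most $e^b$. The likelihood ratio of $\mathrm{Poisson}(\nu)$ to $\mathrm{Poisson}(\bar\nu)$ has second moment $e^{(\nu-\bar\nu)^2/\bar\nu}$. Hence, for large $B$,
$$\mathbb E_Q(\ell^{(2)})^2\le\exp\big(C_bJe^{-bB}N'\big).$$

Choose first $J$ and then $B$ so that $5\alpha\mu+C_b\alpha Je^{-bB}<\delta/2$. The families are independent, so $p=2$ gives $\beta\le r^{-1+\delta/2}$ for large $r$. Both claims follow from Lemma 1. ∎

### 6.5 Proof of Lemma 1

Write $X=(x_1,\dots,x_r)$. Our model arises from independent uniform labels by conditioning on equal type sizes. That event has probability $n!/(K!^rr^n)$. This is at least $e^{-n}$. It is also at least $(n+1)^{-r}$, because equal sizes form the most likely vector of sizes.

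(a) Given $X$, the density of $(Y_1,\dots,Y_n)$ with respect to $Q^n$ is thus at most $(n+1)^r\prod_u\frac1r\sum_k\ell_{x_k}(Y_u)$. If $Y$ comes from a user of type 1, the mutual information satisfies
$$\mathrm I(X;Y_1,\dots,Y_n)\le r\log(n+1)+n\,\mathbb E\log\Big(\frac1r\sum_k\ell_{x_k}(Y)\Big).$$
Apply Jensen's inequality to $x_2,\dots,x_r$, and then use $\log(1+s)\le s^{p-1}/(p-1)$. The last expectation is at most
$$\mathbb E\log\big(\bar\ell+\ell_{x_1}/r\big)\le\mathbb E\log^+\bar\ell+\mathbb E\log(1+\ell_{x_1}/r)\le\mathbb E\log^+\bar\ell+\frac\beta{p-1}.$$

Revealing all the $\Delta_u$ adds at most $n\mathrm H(\Delta)$. The hypothesis implies $K=o(m^2)$, so $\log(n+1)=o(m)$. By (3) and the independence of the $x_k$,
$$\sum_k\mathrm I(x_k;D)\le\mathrm I(X;D)=o(rm).$$

For a fixed unit vector $v$, the variable $\langle v,\theta_k\rangle$ is centered and sub-Gaussian with variance proxy $b^2/4$. Hence $\mathbb E\exp(\langle v,\theta_k\rangle^2/b^2)\le2$. The Donsker–Varadhan inequality $\mathbb E_P\Phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\Phi$, applied to the law of $(x_k,D)$ and the product of its marginals, gives
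$$\mathbb E\max_l\langle v_l,\theta_k\rangle^2\le b^2\big(\mathrm I(x_k;D)+\log2r\big).$$
Averaging over $k$ proves (a).

(b) Given $X$, let $\pi_X$ be the best probability of guessing a uniform label from one user's data. Then
$$\pi_X\le r^{-1}\mathbb E_Q\max_k\ell_{x_k}+\mathbb P[\Delta\ne0\mid X].$$
Bounding the maximum by $(\sum_k\ell_{x_k}^p)^{1/p}$ gives $\mathbb E\pi_X\le\beta^{1/p}+O(N^3/m)$. So $\pi_X\le r^{-c'}$ with high probability, for some $c'>0$.

With independent labels, any rule labels all users in a fixed set of size $s$ correctly with probability at most $\pi_X^s$. Take a union bound over sets of users and over the $r!\le r^{n/K}$ relabelings, and then condition on equal sizes. The probability that at least $\zeta n$ users are labeled correctly is at most
$$\big(2e\,r^{1/K-c'\zeta}\big)^n+o(1).$$
This tends to zero for every fixed $\zeta>0$. ∎

### 6.6 Proof of Lemma 2

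Let $\ell$ be the normalized permanent. Let $\mathcal B$ be an event that fixes how many of the $i_s$, and how many of the $j_s$, fall in each class. There are at most $(t+1)^{2L}$ such events, and $\ell$ takes a constant value $\ell_{\mathcal B}$ on each.

Let $\mu_1,\mu_2$ be the densities on rows and columns that are constant on classes and give the classes these empirical frequencies. The product $\Psi=\prod_s\mu_1(i_s)\mu_2(j_s)$ takes a constant value $\Psi_{\mathcal B}$ on $\mathcal B$. The quantity $\mathbb P[\mathcal B]\Psi_{\mathcal B}$ is the probability of $\mathcal B$ when the indices are drawn from $\mu_1$ and $\mu_2$. Under that law $\mathcal B$ is a most likely event of its kind [15, Section 11.1], so
$$\mathbb P[\mathcal B]\Psi_{\mathcal B}\ge(t+1)^{-2L}.$$

Since $\Psi$ is invariant under permuting the $j_s$,
$$\mathbb P[\mathcal B]\,\ell_{\mathcal B}\Psi_{\mathcal B}^{1/q}\le\mathbb E[\ell\,\Psi^{1/q}]=\Big(\mathbb E\big[h(i,j)\mu_1(i)^{1/q}\mu_2(j)^{1/q}\big]\Big)^t\le\Lambda^t.$$
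Therefore
$$\mathbb P[\mathcal B]\,\ell_{\mathcal B}^p\le\Lambda^{pt}\big(\mathbb P[\mathcal B]\Psi_{\mathcal B}\big)^{1-p}\le(t+1)^{2L}\Lambda^{pt}.$$
Summing over $\mathcal B$ proves the first claim. The second follows from $(t+1)^{4L}\le C_{L,\eta}(1+\eta)^t$. ∎

### 6.7 Proof of Lemma 3

Generate the records by comparing each pair of distinct items a $\mathrm{Poisson}(\tau)$ number of times, and then adding the records $(i,i)$. The first comparisons of the pairs have exactly the law of $R_u$. Let $\Delta_{ij}$ be the sum of the $\pm1$ outcomes of the later comparisons of the pair $ij$. Then $D_u$ is a function of $(Y^D,\Delta)$.

We have $\mathbb E|\Delta_{ij}|\le\tau^2$. Comparison with a two-sided geometric law gives $\mathrm H(\Delta_{ij})=O(\tau^2\log(1/\tau))$. So the first two terms of (3) are $O(N^2m^{-2}\log m)$.

If the $t$ records involve $2t$ distinct items, then $\bar\ell=1$, by independence and $\iint\kappa=1$. Given $t$, a repetition has probability $O(t^2/m)$, and always $\bar\ell\le2^t$. So the third term of (3) is $O(\mathbb Et^3/m)=O(N^3/m)$.

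The bound $\ell_x\le2^t$ gives $\mathbb E_Q\ell_x^p\le e^{3N'}$ for every $x$. Call $x$ *typical* if, for each $i$, its $i$-th smallest entry is within $1/L$ of every point of $[(i-1)/m,i/m]$. For fixed $L$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that $x$ is typical with probability $1-e^{-\Omega(m)}$. Since $e^{3N'}=m^{O(1)}$, atypical $x$ contribute $o(1)$.

For typical $x$ and $D=R$,
$$\mathbb E_Q\ell_x^p=\exp\Big\{N'\Big(m^{-2}\sum_{i,j}\kappa(x_i,x_j)^p-1\Big)\Big\}\le\exp\big\{N'(\lambda_R^p-1+O(1/L))\big\}.$$
For $D=S$, let $h(i,j)$ be the maximum of $\kappa$ on the cell of the $L\times L$ grid that contains $(x_i,x_j)$. After sorting the items, $h$ is a step kernel uniformly within $O(1/L)$ of $\kappa$. So its norm is at most $\lambda_S+O(1/L)$, and Lemma 2 applies. In both cases, let $L\to\infty$ and $\eta\to0$. ∎

### 6.8 Proof of Lemma 5

View the comparisons of $u$ as a directed graph with edges from winners to losers. A given graph has probability $\epsilon^{\binom m2}\prod\omega_{ij}$, where the product is over its edges and
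$$\omega_{ij}=\frac{1-\epsilon}{2\epsilon}\,\kappa(x_{k,i},x_{k,j})=\Theta(N/m^2).$$
In particular, a given matching with $t$ edges has probability
$$\big(1+O(t^2/m)\big)\,e^{-N}N^tm^{-2t}\prod_s\kappa(x_{k,i_s},x_{k,j_s}).$$

Fix $z\in(\mathcal L^2)^t$. Sum the last product over ordered tuples of distinct items with $(\gamma_{i_s},\gamma_{j_s})=z_s$, one pair at a time. At each step at most $2t$ items are excluded, and $\kappa$ is bounded above and below. So the sum equals
$$\big(1+O(t^2/m)\big)(m/L)^{2t}\prod_s(1+\xi_k(z_s)).$$
Each matching has $t!$ orderings. This proves the lemma for $D=R$.

For $D=S$, fix disjoint sets $\mathcal W,\mathcal V$ of size $t$. A graph with net-win vector $\mathbb I_{\mathcal W}-\mathbb I_{\mathcal V}$ is an edge-disjoint union of $t$ directed paths, which join $\mathcal W$ bijectively to $\mathcal V$, and some directed cycles of length at least three.

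Put $\omega=\max\omega_{ij}$. The paths from $i$ to $j$ of length at least two have total weight at most $\sum_{s\ge2}m^{s-1}\omega^s=O(N/m)\,\omega_{ij}$. The sets of cycles, including the empty set, have total weight at most $\exp(\sum_{s\ge3}(m\omega)^s)=1+O(N/m)$.

Hence the probability that $S_u=\mathbb I_{\mathcal W}-\mathbb I_{\mathcal V}$ is between $1$ and $(1+O(N/m))^{t+1}=1+O(t^2/m)$ times the probability that the graph is a perfect matching from $\mathcal W$ to $\mathcal V$. A symmetric $\Phi$ depends only on $\mathcal W$ and $\mathcal V$, so the claim reduces to the case $D=R$. ∎

### 6.9 Proof of Lemma 6

Choose $\eta>0$ with
$$(q+4)\eta\le a-d,\qquad(q+6)\eta\le\eta',\qquad8\eta\le c_1\zeta^2.$$
Then take $L$ large, then $t_0$ large, and finally let $m\to\infty$. The constants in $O(1/L)$ do not depend on $L$. Other constants may depend on $L$, but not on $t$. Put
$$P_*=e^{-(d+2\eta)t},\qquad U_*=e^{-(a-(q+1)\eta)t}\le e^{-\eta t}P_*.$$

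*A good event for the scores.* With high probability, all $x_k$ are typical in the sense of Section 6.7, and $\|x_k-x_l\|_2\ge\sqrt m/3$ for all $k\ne l$. We claim that also
$$\sum_k\|\xi_k\|_\infty^2\le C_L\quad\text{for all }\gamma\in\Gamma.\tag{5}$$

Fix $\gamma$ and $z$. The variable $\xi_k(z)$ is centered, and changing one entry of $x_k$ changes it by at most $4L/m$. McDiarmid's inequality gives $\mathbb P[|\xi_k(z)|>s]\le2e^{-ms^2/(8L^2)}$, so $\mathbb E\exp(m\xi_k(z)^2/(16L^2))\le3$. By independence over $k$,
$$\mathbb P\Big[\sum_k\xi_k(z)^2>C\Big]\le3^re^{-Cm/(16L^2)}.$$
Since $r\le m$, a union bound over the at most $L^{m+2}$ pairs $(\gamma,z)$ proves (5). From now on we condition on such scores and on the types.

*The probability of $\mathcal A$.* The average of $G^q$ over $\mathcal L^2$ is $1+O(1/L)\le e^\eta$. Markov's inequality therefore gives
$$U(\mathcal A)\le U_*.\tag{6}$$

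Let $\tilde\lambda$ be the average of $(1+\xi_k)G$ over $\mathcal L^2$. Suppose first that $\gamma$ is a candidate $\gamma^{(k)}$ ordered like $x_k$. Every candidate is typical for large $m$, so $\|\gamma^{(k)}-x_k\|_\infty\le2/L$. Hence $1+\xi_k=\kappa+O(1/L)$ on $\mathcal L^2$, and $\tilde\lambda=\lambda+O(1/L)$.

Tilt each factor of $P_k$ by $G/\tilde\lambda$. By Lemma 4(a), $\log G$ then has mean $a/q+O(1/L)$. By Chebyshev's inequality, $\sum_s\log G(z_s)$ lies within $\eta t$ of $ta/q$ with tilted probability at least $1/2$. Undoing the tilt gives
$$P_k(\mathcal A)\ge\tfrac12\tilde\lambda^te^{-t(a/q+\eta)}\ge P_*\quad\text{if }\gamma=\gamma^{(k)}.\tag{7}$$

Suppose instead that $\|\gamma-x_k\|_2>\zeta\sqrt m$. Pick a uniform item $i$. Let $s$ and $s'$ be its ranks in $x_k$ and $\gamma$, with ties broken in a fixed way. Draw $X$ uniformly from $[(s-1)/m,s/m]$ and $X'$ uniformly from $[(s'-1)/m,s'/m]$.

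Both $X$ and $X'$ are uniform on $[0,1]$, and they lie within $1/L$ of $x_{k,i}$ and $\gamma_i$ respectively. Lemma 4(c) gives
$$\tilde\lambda\le\lambda\big(1-c_1(\zeta-2/L)^2\big)+O(1/L)\le\lambda e^{-4\eta}.$$
By Markov's inequality,
$$P_k(\mathcal A)\le\tilde\lambda^te^{-t(a/q-\eta)}\le e^{-\eta t}P_*\quad\text{if }\|\gamma-x_k\|_2>\zeta\sqrt m.\tag{8}$$

*The correction term.* By the Hoeffding decomposition,
$$\Pi\mathbb I_{\mathcal A}(z)=\sum_{|\mathcal J|\le2}\ \sum_{\mathcal J'\subseteq\mathcal J}(-1)^{|\mathcal J\setminus\mathcal J'|}\,U(\mathcal A\mid z_{\mathcal J'}),$$
where $\mathcal J$ runs over subsets of the $2t$ coordinates. There are at most $9t^2$ terms, each of size at most $L^2U(\mathcal A)$. By (6),
$$\|\Pi\mathbb I_{\mathcal A}\|_\infty=O(t^2U_*),\qquad\mathbb E_U|F|=O(t^2U_*),\qquad|F|\le2.$$
The indicator $\mathbb I_{\mathcal A}$ is symmetric, since $G$ is a product when $D=S$. So is $F$, because $\Pi$ commutes with permutations of the coordinates.

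*Mean and variance.* Fix $\gamma$. Call a type $k$ *light* if $\|\xi_k\|_\infty\le1/t$, and *heavy* otherwise. For a light type, $P_k\le eU$ and
$$\Big|\prod_s(1+\xi_k(z_s))-1-\sum_s\xi_k(z_s)\Big|\le t^2\|\xi_k\|_\infty^2.$$
The function $F$ is orthogonal to $1$ and to each $\xi_k(z_s)$. Hence, for a light type,
$$|\mathbb E_{P_k}F|=O\big(t^4U_*\|\xi_k\|_\infty^2\big),\qquad\mathbb E_{P_k}|F|=O(t^2U_*).$$

By (5), there are $O(t^2)$ heavy types. For each of them, $\mathbb E_{P_k}F$ and $\mathbb E_{P_k}|F|$ both equal $P_k(\mathcal A)+O(t^2U_*)$. Put $\Sigma=\sum_{k\text{ heavy}}P_k(\mathcal A)$. Lemma 5, (5) and $r\le m$ now give
$$\frac{\mathbb ET_\gamma}{K\rho}=(1+o(1))\Sigma+O(t^4U_*),\qquad\frac{\operatorname{Var}T_\gamma}{K\rho}=O(\Sigma+rt^2U_*).$$

*Concentration.* Let $\Sigma_*=\max\{\Sigma,P_*\}$. For large $t_0$, the normalized mean is within $\Sigma_*/10$ of $\Sigma$. Bernstein's inequality and (4) give
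$$\mathbb P\Big[|T_\gamma-\mathbb ET_\gamma|>\tfrac15K\rho\Sigma_*\Big]\le2\exp\Big(-cK\rho\min\Big\{P_*,\frac{P_*^2}{rt^2U_*}\Big\}\Big)\le2\exp\big(-cm\,e^{\eta t}/t^2\big).$$
For large $t_0$ this is at most $2L^{-2m}$. So, with high probability,
$$\big|T_\gamma/(K\rho)-\Sigma\big|\le0.3\,\Sigma_*\quad\text{for every }\gamma\in\Gamma.$$

*The output.* If $\gamma=\gamma^{(k)}$, then type $k$ is heavy by (7), since a light type has $P_k(\mathcal A)\le eU_*<P_*$. Thus $\Sigma\ge P_*$ and $T_\gamma\ge0.7K\rho P_*$, so $\gamma$ is accepted.

If $\gamma$ is farther than $\zeta\sqrt m$ from every $x_k$, then (8) gives $\Sigma=O(t^2e^{-\eta t})P_*\le P_*/10$. Thus $T_\gamma\le0.4K\rho P_*$, so $\gamma$ is rejected. Omitting one user affects neither conclusion, because $|F|\le2$ and $K\rho P_*\ge m$.

Accepted candidates near the same $x_k$ are at most $2\zeta\sqrt m$ apart. Those near different $x_k$ are at least $(1/3-2\zeta)\sqrt m>2\zeta\sqrt m$ apart. Step 4 therefore chooses exactly one for each type. ∎

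## 7 Numerical Example

The bounds can be evaluated when the comparisons are nearly noiseless. As $b\to\infty$, $\kappa$ tends in $L^2$ to $2\,\mathbb I_{\{x>y\}}$, so the norms $\lambda_D(p)$ converge uniformly in $p$. The limit is twice the Volterra kernel, whose spectral norm is $2/\pi$. Therefore
$$\lambda_R(p)^p\to2^{p-1},\qquad\lambda_S(2)\to4/\pi,\qquad I_R\to\log2,\qquad I_S\to2\log2-1.$$
At $\alpha=1$, the exponent $E_R$ tends to $\max_{0\le s\le1}(s+1-2^s)\approx0.086$. The limit of $E_S$ is at least $2-16/\pi^2>0.378$.

| Limit as $b\to\infty$ | Raw comparisons | Net-win vectors |
|---|---|---|
| Comparisons per user needed for clustering | $\approx1.443\log r$ | $\approx2.589\log r$ |
| Comparisons per type needed for the scores, at $N=\log r$ | $\approx m\,r^{0.086}$ | more than $m\,r^{0.378}$ |

## 8 Conclusions

Net-win vectors forget which winner met which loser. With independent uniform scores, this changes the information per comparison by only a constant factor. That constant enters the exponent of $r$, however, so the cost in users is polynomial. When the types agree on most items, the cost can be nearly the whole factor $r$.

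Two questions remain open here. Our proofs use $r\le m$, and we have not determined the exponents for larger $r$. Algorithm 1 takes exponential time, and we have not determined which exponents polynomial-time methods can attain.

## References

[1] R. Wu, J. Xu, R. Srikant, L. Massoulié, M. Lelarge and B. Hajek. Clustering and inference from pairwise comparisons. arXiv:1502.04631, 2015.

[2] S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. arXiv:1411.0073, 2014.

[3] S. Negahban, S. Oh, K. K. Thekumparampil and J. Xu. Learning from comparisons and choices. arXiv:1704.07228, 2017.

[4] D. Nguyen and A. Y. Zhang. Efficient and accurate learning of mixtures of Plackett–Luce models. arXiv:2302.05343, 2023.

[5] X. Zhang, X. Zhang, P.-L. Loh and Y. Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.

[6] N. B. Shah and M. J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. arXiv:1512.08949, 2015.

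[7] K. Jamieson, S. Katariya, A. Deshpande and R. Nowak. Sparse dueling bandits. arXiv:1502.00133, 2015.

[8] E. Romanov, T. Bendory and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. *COLT*, 2022. arXiv:2202.07707.

[9] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 52, 2006.

[10] M. Bastani Parizi, E. Telatar and N. Merhav. Exact random coding secrecy exponents for the wiretap channel. *IEEE Trans. Inf. Theory*, 63, 2017.

[11] S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 19, 1973.

[12] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 131, 2005.

[13] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

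[14] D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 9, 1974.

[15] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

## Appendix: Proof of Lemma 4

**The case $D=R$.** By Hölder's inequality, the maximizer is $G=(\kappa/\lambda)^{p-1}$, and $\kappa G/\lambda=G^q$. This gives (b) and the identity in (a).

For (c), put $Z=G(X,Y)$ and $Z'=G(X',Y')$. The function $s^q$ is strongly convex on the range of $G$, so
$$Z'^q\ge Z^q+qZ^{q-1}(Z'-Z)+c(Z'-Z)^2.$$
Since $\mathbb EZ^q=\mathbb EZ'^q=1$ and $\kappa(X,Y)=\lambda Z^{q-1}$,
$$\mathbb E[\kappa(X,Y)Z']\le\lambda\big(1-(c/q)\,\mathbb E(Z-Z')^2\big).$$
Now $G$ is a function of $x-y$ with derivative bounded below by a positive constant. Hence $|Z-Z'|\ge c'|(X-X')-(Y-Y')|$. The two differences are independent and centered, which proves (c).

**The case $D=S$.** The operator with kernel $\kappa$ is compact from $L^q$ to $C[0,1]$, and the unit ball of $L^q$ is weakly compact. So the supremum is attained by some $\phi,\psi\ge0$ of unit $L^q$ norm. Equality in Hölder's inequality gives
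$$\int\kappa(x,y)\psi(y)\,dy=\lambda\phi(x)^{q-1},\qquad\int\kappa(x,y)\phi(x)\,dx=\lambda\psi(y)^{q-1}.\tag{9}$$

Since $1\le\lambda\le2\int\phi\int\psi$, both $\int\phi$ and $\int\psi$ lie in $[1/2,1]$. By (9), the functions $\phi^{q-1}$ and $\psi^{q-1}$ are therefore Lipschitz, bounded, and bounded away from zero, all uniformly in $p$. For fixed $p$, the derivative of $\log\phi$ is bounded below by a positive constant, because $\partial_x\kappa$ is. Equation (9) also shows that the density $\kappa G/\lambda$ has marginals $\phi^q$ and $\psi^q$. This gives the identity in (a).

We next prove a stability inequality. Let $(\phi,\psi,\lambda)$ be any positive continuous solution of (9) with unit $L^q$ norms. Let $(X,\Phi)$ and $(Y,\Psi)$ be independent, with $X,Y$ uniform, $\Phi,\Psi\ge0$ and $\mathbb E\Phi^q=\mathbb E\Psi^q=1$. Put $V_1=\Phi/\phi(X)$ and $V_2=\Psi/\psi(Y)$.

Let $\tilde{\mathbb E}$ denote expectation after tilting by $\kappa(X,Y)\phi(X)\psi(Y)/\lambda$, a density that is bounded away from zero. By (9), $\tilde{\mathbb E}V_1^q=\tilde{\mathbb E}V_2^q=1$. Since $q\ge2$, it follows that $\tilde{\mathbb E}V_1^2\le1$ and $\tilde{\mathbb E}V_2^2\le1$. Therefore
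$$\mathbb E[\kappa(X,Y)\Phi\Psi]=\lambda\,\tilde{\mathbb E}[V_1V_2]\le\lambda\big(1-\tfrac12\tilde{\mathbb E}(V_1-V_2)^2\big)\le\lambda\big(1-c\,\mathbb E(V_1-V_2)^2\big).\tag{10}$$

For (c), take $\Phi=\phi(X')$ and $\Psi=\psi(Y')$. Then $\log V_1$ and $\log V_2$ are bounded, independent and centered. Hence
$$\mathbb E(V_1-V_2)^2\ge c\,\mathbb E(\log V_1-\log V_2)^2\ge c\,\mathbb E(\log V_1)^2\ge c'\,\mathbb E(X-X')^2.$$

For (b), take $\Phi$ and $\Psi$ in (10) to be functions of $X$ and $Y$ respectively. This shows that every positive normalized solution of (9) is a maximizer. It also shows that the maximizer is unique, because equality forces the independent variables $V_1,V_2$ to be equal, and hence both equal to $1$.

If $p_j\to p\in(1,2]$, the Arzelà–Ascoli theorem shows that every subsequence of the corresponding solutions has a uniformly convergent subsequence. Each limit is a positive normalized solution of (9) at $p$, so it is the unique maximizer. Thus $\lambda$ and $a$ are continuous.

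As $p\downarrow1$, the uniform bounds on $\phi^{q-1}$ and $\psi^{q-1}$ give $\phi,\psi\to1$ uniformly, and so $\lambda\to1$. Then (9) gives $G^q\to g_S$ uniformly, and so $a\to I_S$.

**The inequalities in (a).** In both cases, the identity in (a) gives $d=\mathrm{KL}(\kappa G/\lambda\,\|\,\kappa)\ge0$. Finally, $a-d=a/p+\log\lambda>0$, because $\lambda\ge1$ and $G$ is not constant. ∎
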